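# On the Gap Between Iterative and Optimal L1-PCA Under the ICA Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martín-Clemente and Zarzoso showed that L1-norm principal component analysis (L1-PCA) can extract independent components from white data. On uniform sources, they found that Kwak's fixed-point iteration separates as well as the far costlier optimal algorithm. We determine how far this agreement extends. Consider $N$ symmetric, log-concave, sub-Gaussian sources, one of which satisfies their condition for a local maximum. Start the iteration at any fixed vector from which its population version converges to that source. As the sample size $T$ tends to infinity with $N$ fixed, the probability of returning the exact sample maximizer near the source lies between $e^{-CN}$ and $Ce^{-cN}$, with constants independent of $N$. Apart from an event of exponentially small probability, the output has $\Theta(N)$ wrong signs, lies at distance $\Theta(N/T)$ from the maximizer, and loses $\Theta(N^2/T)$ in the criterion. For uniform sources, even $e^{cN}$ random restarts are exponentially unlikely to find the L1 principal component. For two sources we obtain the limiting success probability in closed form.

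**Index Terms**—Independent component analysis, principal component analysis, L1-norm, fixed-point iteration, average-case lower bounds

## 1 Introduction

L1-PCA looks for the direction along which the projected samples have the largest sum of absolute values. The problem is NP-hard in general [1], and the optimal algorithm of [2] costs $\mathcal O(T^N)$ for $T$ samples in dimension $N$. A popular substitute is the fixed-point iteration of Kwak [3], which is fast but only guarantees a local maximum.

Martín-Clemente and Zarzoso [4] connected this problem to independent component analysis (ICA). After whitening, a source whose density at zero is small enough is a strict local maximum of the population L1 criterion. In their experiments with uniform sources, the iterative and optimal algorithms gave the same separation performance. They left a finite-sample analysis open.

These findings suggest a stronger statement: under the ICA model, a well-initialized iteration should return the exact optimum once the sample is large. The present work shows that this is false. For symmetric, log-concave, sub-Gaussian sources, the large-sample probability of exact optimality is exponentially small in $N$, even if the iteration starts at the true separating vector. We also find the order of the error, in both $N$ and $T$. It is far below the statistical scale $T^{-1/2}$, which explains why a separation index does not reveal it.

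The mechanism is as follows. At the optimum, no sample can have a very small projection, since reversing its sign would be profitable. The iteration, however, only reacts to samples whose sign changes along its path. We prove that the path is too thin to touch all the samples with small projections, and that it leaves order $N$ of them behind.

Section 2 sets up the problem and reviews earlier work. Section 3 proves the main theorem. Section 4 treats uniform sources and the two-source case, and Section 5 concludes. The lemmas are proved in the Appendices.

Vectors and matrices are boldface, $(\cdot)^\dagger$ is the transpose, $\|\cdot\|$ is the Euclidean norm, and $d=N-1$. The projection that sets the first coordinate to zero is $\Pi$, and its range is identified with $\mathbb R^d$. The symbols $O$, $o$, $O_P$, $o_P$ refer to $T\to\infty$ with everything else fixed.

## 2 Problem Formulation and Assumptions

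### 2.1 L1-PCA

For $\mathbf Z=[\mathbf z_1,\dots,\mathbf z_T]$, put
$$L(\mathbf v)=\sum_t|\mathbf v^\dagger\mathbf z_t|,\qquad S(\mathbf v)=\sum_t\operatorname{sign}(\mathbf v^\dagger\mathbf z_t)\,\mathbf z_t .$$
Maximizing $L$ on the unit sphere is equivalent to maximizing $\|\mathbf Z\mathbf c\|$ over $\mathbf c\in\{\pm1\}^T$ [2]. Up to normalization, Kwak's iteration is
$$\mathbf v^{0}=\mathbf w_0,\qquad \mathbf v^{j+1}=S(\mathbf v^{j}).\tag{1}$$
Let $\Phi(\mathbf v)=L(\mathbf v)-\|\mathbf v\|^2/2$. From $L(\mathbf v)=\mathbf v^\dagger S(\mathbf v)$ and $L(S(\mathbf v))\ge\|S(\mathbf v)\|^2$ we get
$$\Phi(S(\mathbf v))-\Phi(\mathbf v)\ge\tfrac12\|S(\mathbf v)-\mathbf v\|^2 .\tag{2}$$
Since $S$ takes finitely many values, (1) ends at a *fixed point* $\hat{\mathbf v}=S(\hat{\mathbf v})$. The output is $\hat{\mathbf w}=\hat{\mathbf v}/\|\hat{\mathbf v}\|$, and $L(\hat{\mathbf w})=\|\hat{\mathbf v}\|$.

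### 2.2 ICA

We assume the following.

- A1) The samples are independent copies of $\mathbf z=\mathbf Q\mathbf s$, where $\mathbf Q$ is orthogonal and the sources $s_i$ are independent with unit variance.
- A2) Every source has an even log-concave density, and $\mathrm E\{\exp(s_i^2/K^2)\}\le2$.
- A3) The density $f$ of the target source $s_1$ and $m=\mathrm E\{|s_1|\}$ satisfy $\rho:=2f(0)/m<1$.

A3 is condition C1 of [4, Theorem 5]. A uniform source has $\rho=2/3$. By rotation we take $\mathbf Q=\mathbf I_N$, and we write $\mathbf z=(a,\boldsymbol\xi)$ with $a=s_1$. Almost surely, no sample is orthogonal to $\mathbf w_0$ or to a nonempty signed sum of samples, and $\|\mathbf Z\mathbf c\|$ determines $\mathbf c$ up to sign.

The positive constants $c,C$ depend only on $K$ and $\rho$. The constant $\Lambda$ may depend on $N$ and on the source laws, but on nothing else.

A unit-norm linear combination of independent sources is log-concave, has density at most $1$ [5, Lemma 5.5], and is sub-Gaussian with constant $CK$ [6, Proposition 2.6.1]. In particular $1/4\le m\le1$. Also $f(0)>0$, and $|f(y)-f(0)|\le\Lambda|y|$ for all $y$.

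The population version of $S$ is $\bar S(\mathbf v)=\mathrm E\{\operatorname{sign}(\mathbf v^\dagger\mathbf z)\mathbf z\}$. It is locally Lipschitz away from the origin, because the source densities are bounded. The maximal inequality for VC classes [7, Theorem 2.14.1] gives
$$\sup_{\mathbf v}\|S(\mathbf v)-T\bar S(\mathbf v)\|=O_P(\sqrt T).\tag{3}$$
We have $\bar S(\mathbf e_1)=m\mathbf e_1$. The derivative of $\bar S(1,\boldsymbol\theta)$ with respect to $\boldsymbol\theta$ is $2\mathrm E\{f(\boldsymbol\xi^\dagger\boldsymbol\theta)\,(-\boldsymbol\xi^\dagger\boldsymbol\theta,\boldsymbol\xi)\,\boldsymbol\xi^\dagger\}$. Hence
$$\|\bar S(1,\boldsymbol\theta')-\bar S(1,\boldsymbol\theta)-\rho m(0,\boldsymbol\theta'-\boldsymbol\theta)\|\le\Lambda(\|\boldsymbol\theta\|+\|\boldsymbol\theta'\|)\|\boldsymbol\theta'-\boldsymbol\theta\|.\tag{4}$$

Define the slope $\boldsymbol\theta(\mathbf v)=\Pi\mathbf v/v_1$ and, for a small $\delta\le1/32$, the cone
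$$\mathcal U=\{\mathbf v:v_1>0,\ \|\boldsymbol\theta(\mathbf v)\|<\delta\}.$$
Let $\mathcal F$ be the set of fixed points of $S$ in $\mathcal U$. Let $\mathbf w^*$ maximize $L$ over the unit vectors in the closure of $\mathcal U$.

By (4), $\bar S$ maps these unit vectors to vectors of slope at most $(1+\rho)\delta/2$. By (3), $S$ therefore maps them into $\mathcal U$ with probability tending to one. On that event, $\mathbf w^*$ is the direction of the longest element $\mathbf v^*$ of $\mathcal F$. If $\pm\mathbf e_1$ are the only global maximizers of the population criterion, then $\mathbf w^*$ is the L1 principal component with probability tending to one.

Finally, $\mathbf w_0$ lies in the *basin* of $s_1$ if the directions of the population iterates $\mathbf w_{j+1}=\bar S(\mathbf w_j)$ converge to $\mathbf e_1$.

### 2.3 Gaps in the Existing Theory

Experiments show that (1) can be trapped in local maxima [2]. It is proved in [8] that the optimal $\mathbf c$ cannot be improved by reversing one sign, and that every $\mathbf c$ with this property gives a fixed point. Simulations there show that fixed points are more numerous. These works do not bound the probability that (1) succeeds.

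In related models, Gardner [9] computed the expected number of metastable states near a stored pattern of a Hopfield network. Wang, Díaz and Jiang [10] used Kac–Rice formulas and local limit approximations to show that benign population landscapes need not transfer to nonsmooth empirical risks. Our Lemma 1 is a tool of the same kind. A count of local optima, however, does not tell which one an algorithm selects.

Closest in spirit is the work of Huang and Sellke [11] on the principle that dynamics in disordered systems miss stable optima. For spin glasses, they prove it for Lipschitz and low-degree algorithms, and for Langevin dynamics over bounded time. Iteration (1) is discontinuous, runs until it terminates, and acts on data with a planted solution. We treat it by a direct study of its path.

## 3 Failure of Exact Optimality

### 3.1 Main Result

**Theorem 1.** *Assume A1–A3. There are $c,C>0$, depending only on $K$ and $\rho$, such that for every $N\ge2$, every sufficiently small $\delta$, and every deterministic $\mathbf w_0$ in the basin of $s_1$,*
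$$e^{-CN}\le\liminf_{T\to\infty}P(\hat{\mathbf w}=\mathbf w^*)\le\limsup_{T\to\infty}P(\hat{\mathbf w}=\mathbf w^*)\le Ce^{-cN}.\tag{5}$$
*Moreover, with probability at least $1-Ce^{-cN}-o(1)$, all of the following hold.*

- *(a) The vector $\hat{\mathbf c}=\operatorname{sign}(\mathbf Z^\dagger\hat{\mathbf w})$ has at least $cN$ entries such that reversing any one of them increases $\|\mathbf Z\hat{\mathbf c}\|$. In particular, $\hat{\mathbf w}$ is not the L1 principal component.*
- *(b) $cN^2/T\le L(\mathbf w^*)-L(\hat{\mathbf w})\le CN^2/T$.*
- *(c) $cN/T\le\|\mathbf w^*-\hat{\mathbf w}\|\le CN/T$, and $\hat{\mathbf c}$ differs from $\operatorname{sign}(\mathbf Z^\dagger\mathbf w^*)$ in between $cN$ and $CN$ entries.*

### 3.2 The Data Seen from a Fixed Point

Given a vector $\mathbf v$, call $u_t=\mathbf v^\dagger\mathbf z_t$ the *margin* of sample $t$, and let
$$M(\mathbf x)=S(\mathbf v+\mathbf x)-S(\mathbf v).$$
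If $\mathbf v$ is a fixed point, iteration (1) acts on the offset from $\mathbf v$ as $\mathbf x\mapsto M(\mathbf x)$.

Let $J(\mathbf x)$ be the set of samples whose projections on $\mathbf v$ and $\mathbf v+\mathbf x$ have opposite signs. These samples satisfy $|u_t|\le|\mathbf x^\dagger\mathbf z_t|$. So, when no projection vanishes,
$$M(\mathbf x)=-2\sum_{t\in J(\mathbf x)}\operatorname{sign}(u_t)\mathbf z_t,\qquad 2\sum_{t\in J(\mathbf x)}|u_t|\le\mathbf x^\dagger M(\mathbf x).\tag{6}$$

Fix a closed ball $\mathcal B\subset\{a>\|\boldsymbol\xi\|\}$ in the interior of the support of $\mathbf z$. For $\mathbf h\in\mathbb R^N$, put $\mathbf v_{\mathbf h}=mT\mathbf e_1+\sqrt T\mathbf h$. A data-dependent property of $\mathbf v$ is *local* if it meets two requirements:

- For large $T$, it is determined by $\mathbf v$ and the samples outside $\mathcal B$.
- For each fixed $\mathbf h$, the event that $\mathbf v_{\mathbf h}$ has the property differs by probability $o(1)$ from an event determined by the samples with $|u_t|\le T^{1/3}$.

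**Lemma 1.** *There is a function $g\ge0$ with $\int g=(1-\rho)^{-d}$ such that, for every local property,*
$$\mathrm E\,\#\{\mathbf v\in\mathcal F\text{ with the property}\}=\int P(\mathbf v_{\mathbf h}\text{ has the property})\,g(\mathbf h)\,\mathrm d\mathbf h+o(1).$$
*Furthermore, $\max_{\mathbf v\in\mathcal F}\|\mathbf v-mT\mathbf e_1\|=O_P(\sqrt T)$.*

See Appendix A. The last assertion shows that shrinking $\delta$ leaves $\mathcal F$ and $\mathbf w^*$ unchanged with probability tending to one.

### 3.3 Regular Points

Given $R\ge1$ and $\alpha\in(0,1)$, set
$$r_*=Rd,\qquad\eta(r)=15(d/r)^{1/4}+\Lambda r/T+T^{-1/3}.$$
We call $\mathbf v$ *regular* if the following hold.

- R0) $\|\mathbf v-mT\mathbf e_1\|\le T^{3/5}$.
- R1) $\|M(\mathbf x)-\rho\Pi\mathbf x\|\le\eta(r)\,r$ for all $\|\mathbf x\|\le2\delta mT$, where $r=\max(\|\mathbf x\|,r_*)$.
- R2) For every set $I$ with $\sum_{t\in I}|u_t|\le r_*^2$ and every choice of signs,
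$$\alpha|I|d\le\Big\|\sum_{t\in I}\pm\boldsymbol\xi_t\Big\|^2\le|I|d/\alpha .$$

**Lemma 2.** *For every $R\ge C$ there is $\alpha$, depending only on $K$ and $R$, such that $\mathbf v_{\mathbf h}$ is irregular with probability at most $e^{-cd\sqrt R}+o(1)$ for each $\mathbf h$. The expected number of irregular elements of $\mathcal F$ is at most $(1-\rho)^{-d}e^{-cd\sqrt R}+o(1)$.*

See Appendix B. We now fix the parameters. Put $\bar\rho=(1+\rho)/2$ and $\eta_0=\min\{(1-\rho)/2,\ \rho/400\}$. If numbers $r_j\in[r_*,2\delta mT]$ satisfy $r_{j+1}\le\bar\rho r_j$, then
$$\sum_j\eta(r_j)\le C(R^{-1/4}+\Lambda\delta)+O(T^{-1/3}\log T).$$
Take $R$ large, depending only on $K$ and $\rho$, and then $\delta$ small. For large $T$, every such sequence then satisfies
$$\sum_j\eta(r_j)\le\eta_0 .\tag{7}$$
This includes sequences with one term. We also take $R$ so large that the last bound in Lemma 2 is at most $e^{-d}+o(1)$. Now $\alpha$ too depends only on $K$ and $\rho$.

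Suppose that $\mathbf v$ and $\mathbf v+\mathbf x$ are regular fixed points. Then $\mathbf x=M(\mathbf x)$, and R1 gives $(1-\rho)\|\mathbf x\|\le\eta_0\max(\|\mathbf x\|,r_*)$. Therefore
$$\|\mathbf x\|\le r_* .\tag{8}$$

### 3.4 The Shadow of a Trajectory

The *shadow* of a trajectory $(\mathbf v^j)$ ending at $\mathbf v$ is the set
$$\mathcal D=\{\mathbf z:\ 0<\mathbf v^\dagger\mathbf z<\alpha d/2,\ \ (\mathbf v^j)^\dagger\mathbf z>0\text{ for all }j\}.$$
Its points have a small final margin but never change sign. We write $P_{\mathbf z}(\mathcal D)$ for its measure under the law of $\mathbf z$. The next lemma is the core of the argument.

**Lemma 3.** *There is $\gamma\in(0,1)$, depending only on $K$ and $\rho$, with the following property for all large $T$. If a trajectory of (1) starts in $\mathcal U$, at a vector orthogonal to no sample, and ends at a regular fixed point, then $TP_{\mathbf z}(\mathcal D)\ge\gamma d$.*

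See Appendix C. The shadow depends on the data, so we must still show that it contains samples.

Shrink $\delta$ so that no population iterate $\mathbf w_j$ lies on the boundary of $\pm\mathcal U$, and so that $P(|a|\le\delta\|\boldsymbol\xi\|)\le1/4$. Let $n$ be the first index with $\mathbf w_n\in\mathcal U$. By (3), with probability tending to one, $\mathbf v^j\in\mathcal U$ for all $j\ge n$. From now on, $\mathcal D$ is the shadow of $(\mathbf v^j)_{j\ge n}$.

**Lemma 4.** *The probability that $TP_{\mathbf z}(\mathcal D)\ge\gamma d$ while $\mathcal D$ contains fewer than $\gamma d/4$ samples is at most $e^{-\gamma d/16}+o(1)$.*

See Appendix D.

### 3.5 Proof of (a)–(c) and of the Upper Bound

By Lemmas 2–4, the following event has probability at least $1-e^{-d}-e^{-\gamma d/16}-o(1)$. All elements of $\mathcal F$ are regular, all samples have norm at most $\log T$, and $\mathcal D$ contains a set $I$ of $\lceil\gamma d/4\rceil\le d$ samples. We work on this event, with margins measured from $\hat{\mathbf v}$.

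Every $I'\subseteq I$ has total margin at most $\alpha|I'|d/2\le r_*^2$. By R2,
$$\Big\|\hat{\mathbf v}-2\sum_{t\in I'}\mathbf z_t\Big\|^2-\|\hat{\mathbf v}\|^2=4\Big\|\sum_{t\in I'}\mathbf z_t\Big\|^2-4\sum_{t\in I'}u_t\ge2\alpha|I'|d.\tag{9}$$
Taking $|I'|=1$ proves (a).

Now take $I'=I$. The vector $\mathbf v'=\hat{\mathbf v}-2\sum_I\mathbf z_t$ lies in $\mathcal U$ and has the form $\mathbf Z\mathbf c$. Thus $\|\mathbf v^*\|\ge L(\mathbf v'/\|\mathbf v'\|)\ge\|\mathbf v'\|$.

Let $\mathbf x=\mathbf v^*-\hat{\mathbf v}$, so that $\mathbf x=M(\mathbf x)$. By (6) and (8),
$$\hat{\mathbf v}^\dagger\mathbf x=-2\sum_{t\in J(\mathbf x)}|u_t|\in[-r_*^2,0].\tag{10}$$
Together with (9), this yields
$$\tfrac12\alpha\gamma d^2\le\|\mathbf v^*\|^2-\|\hat{\mathbf v}\|^2\le\|\mathbf x\|^2\le R^2d^2.\tag{11}$$
Dividing by $\|\mathbf v^*\|+\|\hat{\mathbf v}\|=(2+o(1))mT$ proves (b), and hence the upper bound in (5).

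By (10) and R0, the components of $\mathbf x$ along $\hat{\mathbf w}$ and along $\mathbf e_1$ are $o(1)$. So $\|\mathbf w^*-\hat{\mathbf w}\|=(1+o(1))\|\mathbf x\|/(mT)$ and $\|\Pi\mathbf x\|=\|\mathbf x\|+o(1)$. Finally, R2 gives $4\alpha|J(\mathbf x)|d\le\|\Pi\mathbf x\|^2\le4|J(\mathbf x)|d/\alpha$. With (11), this proves (c).

### 3.6 Proof of the Lower Bound

Let $\mathcal N$ be a Poisson process of points $(u,\boldsymbol\xi)$ with intensity $(\rho/2)\,\mathrm du\,P(\mathrm d\boldsymbol\xi)$. For $\mathbf x\in\mathbb R^d$, define
$$M_\infty(\mathbf x)=\sum_{(u,\boldsymbol\xi)\in\mathcal N}[\operatorname{sign}(u+\boldsymbol\xi^\dagger\mathbf x)-\operatorname{sign}(u)]\,\boldsymbol\xi .$$
Rank the solutions of $\mathbf x=M_\infty(\mathbf x)$ by the value $\|\mathbf x\|^2-4\sum_{J(\mathbf x)}|u|$, and rank the elements of $\mathcal F$ by their norm. When $d=1$, also order $\mathcal F$ from left to right by slope.

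**Lemma 5.** *With probability at least $1-e^{-cd\sqrt R}$, the process $\mathcal N$ satisfies R2, and satisfies R1 for all $\mathbf x$ with $\eta(r)=15(d/r)^{1/4}$. Consider any conjunction of one or more of the properties "only", "best" and, if $d=1$, "leftmost" and "rightmost". Then*
$$P(\text{some element of }\mathcal F\text{ has it})\longrightarrow(1-\rho)^{-d}\,P(\text{the solution }\mathbf 0\text{ has it}).$$

See Appendix E. Delete from $\mathcal N$ the points with $|u|\le2d/\alpha$, and let $M'$ be the resulting map. We claim that $M'$ has no nonzero fixed point whenever $\mathcal N$ satisfies R1 and R2, an event of probability at least $1/2$.

Suppose that $\mathbf x=M'(\mathbf x)\neq\mathbf 0$, and let $J$ be the set of remaining points that change sign. Every point contributes a nonnegative amount to $\mathbf x^\dagger M_\infty(\mathbf x)$. Hence $\|\mathbf x\|^2\le\mathbf x^\dagger M_\infty(\mathbf x)$, and R1 forces $\|\mathbf x\|\le r_*$. Then (6) and R2 give
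$$2\sum_J|u|\le\|\mathbf x\|^2\le4|J|d/\alpha .$$
This is impossible, because every remaining margin exceeds $2d/\alpha$.

The deleted part of $\mathcal N$ is independent of $M'$, and it is empty with probability $e^{-2\rho d/\alpha}$. By Lemma 5, $\liminf P(|\mathcal F|=1)\ge\frac12e^{-2d/\alpha}$. If $|\mathcal F|=1$, then $\hat{\mathbf w}=\mathbf w^*$ outside an event of probability $o(1)$. This completes the proof of Theorem 1.

## 4 Two Illustrative Cases

### 4.1 Uniform Sources and Random Restarts

For the uniform sources used in [4], almost every starting point is covered by Theorem 1.

**Lemma 6.** *Let all sources be uniform. If the $i$th coordinate of $\mathbf w_0$ is strictly the largest in absolute value, then the directions of the population iterates converge to $\mathbf e_i$ or to $-\mathbf e_i$.*

The proof, in Appendix F, is a strict form of the Schur-convexity theorem of Latała and Oleszkiewicz [12].

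**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Assume A1 with $N$ uniform sources, and run (1) from at most $e^{cN}$ starting points, each uniform on the sphere and independent of the data. The probability that some run returns the L1 principal component is at most $Ce^{-cN}+o(1)$.*

Indeed, by Lemma 6 and symmetry, Theorem 1(a) applies to almost every starting point. Fatou's lemma extends its probability bound to a random start. A union bound, with $c$ halved, gives the corollary.

### 4.2 Two Sources

**Theorem 2.** *Assume A1–A3 with $N=2$ and $\delta$ sufficiently small. If $\mathbf w_0$ is deterministic, lies in the basin of $s_1$, and is not parallel to $\mathbf e_1$, then*
$$P(\hat{\mathbf w}=\mathbf w^*)\longrightarrow\sqrt{1-\rho}.$$
*Moreover, $o(T)$ runs from uniformly random starts, independent of the data, all miss $\pm\mathbf w^*$ with probability at least $(1-\sqrt{1-\rho})^2-o(1)$.*

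*Proof.* For $x>0$, $M_\infty(x)$ is an increasing compound Poisson process with mean $\rho x$. For $x<0$ it is an independent mirror image. A positive solution of $x=M_\infty(x)$ exists almost surely if and only if $x-M_\infty(x)$ becomes negative. The classical ruin formula with zero initial capital [13, Section XII.5] shows that this has probability $\rho$.

Let $q$ be the probability that no solution to the right of $0$ is better than $0$. The set $\mathcal F$ has a best element with probability tending to one. So Lemma 5 gives $q^2/(1-\rho)=1$, that is, $q=\sqrt{1-\rho}$.

By Lemma 5 again, the best element is the rightmost with limiting probability $(1-\rho)^{-1}(1-\rho)q=q$. The same holds for the leftmost. It is both with limiting probability $1-\rho=q^2$. Hence it is neither with limiting probability $(1-q)^2$.

As $\mathbf v$ rotates, $S(\mathbf v)$ jumps perpendicularly to $\mathbf v$ in the direction of rotation, and $\mathbf v^\dagger S(\mathbf v)>0$. The angle of $S(\mathbf v)$ is thus a nondecreasing function of the angle of $\mathbf v$. Consequently, no trajectory passes over a fixed point.

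The map $\bar S$ keeps a nonzero second coordinate nonzero, so $\mathbf w_n$ is not parallel to $\mathbf e_1$. With probability tending to one, $\mathbf v^n$ therefore lies on a deterministic side of all of $\mathcal F$. The run then ends at the extreme element on that side, which proves the first claim.

If the best element is not extreme, it can be reached only from the arc spanned by $\mathcal F$. That arc has length $O_P(1/T)$, by (8) and Lemma 2 with $R$ arbitrarily large. This proves the second claim. ∎

For uniform sources, the two limits are $1/\sqrt3\approx0.577$ and about $0.179$. A related square-root law for integrated exponential random walks is due to Vysotsky [14].

## 5 Conclusion

For symmetric, log-concave, sub-Gaussian sources, the agreement between iterative and optimal L1-PCA cannot be improved to exact equality. A well-initialized iteration typically stops at distance $\Theta(N/T)$ from the maximizer near the source, and it reaches that maximizer with probability $e^{-\Theta(N)}$. The discrepancy is harmless for source separation, but the guarantee of exact optimality does not return as the sample grows.

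Our results take $T\to\infty$ before $N\to\infty$. As in the theory of [4], they assume that the population covariance is white. It remains open how large $T$ must be in terms of $N$, and whether the bit-flipping algorithm of [8] obeys a similar bound.

## Appendix A: Proof of Lemma 1

Let $\beta=P(\mathbf z\in\mathcal B)$ and $\boldsymbol\mu=\mathrm E\{\mathbf z\mid\mathbf z\in\mathcal B\}$. Let $\nu$ be the number of samples in $\mathcal B$ and $\mathbf b$ their sum. On $\mathcal U$ we have $S=S_0+\mathbf b$, where $S_0$ collects the other samples.

Condition on which samples lie in $\mathcal B$ and on the values of the others. Then $S_0$ is constant on each of finitely many cells, and $\mathbf b$ has a density $p_\nu$ if $\nu\ge1$. A cell contains a fixed point exactly when $S_0+\mathbf b$ falls in it. The event $\nu<\beta T/2$ is negligible, since its probability is exponentially small and $|\mathcal F|=O(T^N)$. So, for any $\Psi(\mathbf v)\in[0,1]$ determined by $\mathbf v$ and the samples outside $\mathcal B$,
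$$\mathrm E\sum_{\mathbf v\in\mathcal F}\Psi(\mathbf v)=\int\mathrm E\{\Psi(\mathbf v_{\mathbf h})\,\omega(\mathbf h)\}\,\mathrm d\mathbf h+o(1),\tag{12}$$
where
$$\omega(\mathbf h)=T^{N/2}p_\nu(\mathbf v_{\mathbf h}-S_0(\mathbf v_{\mathbf h}))\,1\{\nu\ge\beta T/2,\ \mathbf v_{\mathbf h}\in\mathcal U\}.$$

We use the local limit theorem [15, Theorem 19.2] in the following form. For independent, identically distributed bounded vectors with a bounded density, the density of the normalized sum converges uniformly to the Gaussian density, even after multiplication by $(1+\|\mathbf y\|)^{N+1}$.

Put $\mathbf Y=(\mathbf v_{\mathbf h}-S_0(\mathbf v_{\mathbf h})-\nu\boldsymbol\mu)/\sqrt T$. For a fixed Gaussian density $\varphi$, the theorem gives
$$\omega\le O(1)(1+\|\mathbf Y\|)^{-N-1},\qquad\mathrm E|\omega-\varphi(\mathbf Y)|\to0 .\tag{13}$$
The vector $S_0(\mathbf v)+\nu\boldsymbol\mu$ is a sum of $T$ independent, identically distributed terms with mean $\bar S(\mathbf v)$. Hence $\mathrm E\mathbf Y=(\mathbf v_{\mathbf h}-T\bar S(\mathbf v_{\mathbf h}))/\sqrt T$, and the moments of $\mathbf Y-\mathrm E\mathbf Y$ are bounded uniformly in $T$ and $\mathbf h$.

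For $\mathbf v\in\mathcal U$, write $\Delta=v_1-mT$ and $\boldsymbol\theta=\boldsymbol\theta(\mathbf v)$. By (4), $\mathbf v-T\bar S(\mathbf v)$ is within $\Lambda T\|\boldsymbol\theta\|^2$ of
$$\big(\Delta,\ (\Delta+(1-\rho)mT)\boldsymbol\theta\big).$$
For small $\delta$, its norm is therefore at least $c(|\Delta|+T\|\boldsymbol\theta\|)$. This gives $\|\mathrm E\mathbf Y\|\ge c\|\mathbf h\|$, and so $\mathrm E\,\omega(\mathbf h)\le O(1)(1+\|\mathbf h\|)^{-N-1}$. This integrable bound permits dominated convergence in (12), and it proves the last assertion of the lemma.

For fixed $\mathbf h$, $\mathbf Y$ converges in law to $\mathbf D\mathbf h+\mathbf G$. Here $\mathbf D=\operatorname{diag}(1,1-\rho,\dots,1-\rho)$, and $\mathbf G$ is a centered Gaussian vector whose law does not depend on $\mathbf h$. Set $g(\mathbf h)=\mathrm E\,\varphi(\mathbf D\mathbf h+\mathbf G)$. Then $\int g=1/\det\mathbf D=(1-\rho)^{-d}$.

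Finally, $O_P(T^{1/3})$ samples have $|u_t|\le T^{1/3}$. Replace each of them by a fresh sample conditioned on $|u|>T^{1/3}$. The new data are independent of the replaced samples, and $\mathbf Y$ changes by $o_P(1)$. By (13), the indicator $\Psi$ of a local property thus satisfies $\mathrm E\{\Psi\omega\}=\mathrm E\{\Psi\}g(\mathbf h)+o(1)$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbf v=\mathbf v_{\mathbf h}$. It satisfies R0 for large $T$.

*Property R1.* Fix $r=2^ir_*\le4\delta mT$ and put $\varepsilon=(d/r)^{1/4}$. For $\|\mathbf y\|\le2r$, the slopes $\boldsymbol\theta$ of $\mathbf v$ and $\boldsymbol\theta'$ of $\mathbf v+\mathbf y$ satisfy
$$\boldsymbol\theta'-\boldsymbol\theta=\frac{\Pi\mathbf y-y_1\boldsymbol\theta}{v_1+y_1},\qquad v_1+y_1\ge mT/2 .$$
Thus $\|\boldsymbol\theta'-\boldsymbol\theta\|\le Cr/T$ and $\|\boldsymbol\theta'\|\le2$. By (4),
$$\|\mathrm EM(\mathbf y)-\rho\Pi\mathbf y\|\le\varepsilon'r,\qquad\varepsilon'=\Lambda(r/T+T^{-2/5}).$$

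For a unit vector $\mathbf e$, let $X$ be one summand of $\mathbf e^\dagger M(\mathbf y)$. It vanishes unless $a$ lies between $-\boldsymbol\xi^\dagger\boldsymbol\theta$ and $-\boldsymbol\xi^\dagger\boldsymbol\theta'$. Given $\boldsymbol\xi$, that event has probability at most $|\boldsymbol\xi^\dagger(\boldsymbol\theta'-\boldsymbol\theta)|$, and on it
$$|X|\le2(|\boldsymbol\xi^\dagger\Pi\mathbf e|+|\boldsymbol\xi^\dagger\boldsymbol\theta|+|\boldsymbol\xi^\dagger\boldsymbol\theta'|).$$
Sub-Gaussianity and the Cauchy–Schwarz inequality give $\mathrm E\{X^2e^{|X|}\}\le Cr/T$. The centered sum therefore has moment generating function at most $e^{C\lambda^2r}$ for $|\lambda|\le1$. Chernoff's bound and a $\frac12$-net of the unit sphere yield
$$P(\|M(\mathbf y)-\mathrm EM(\mathbf y)\|>\varepsilon r)\le5^Ne^{-c\varepsilon^2r}.$$

Apply this bound on an $(\varepsilon r/2)$-net of the ball of radius $2r$ with at most $(9/\varepsilon)^N$ points, and sum over $i$. Since $N\le2d$, the total failure probability is at most
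$$\sum_{i\ge0}\big(45(2^iR)^{1/4}\big)^{2d}e^{-cd\sqrt{2^iR}}.\tag{14}$$
For $R\ge C$, this is at most $\frac12e^{-cd\sqrt R}$ with a smaller $c$.

Suppose that no failure occurs. Let $\|\mathbf x\|\le r$, and suppose that $\boldsymbol\Delta=M(\mathbf x)-\rho\Pi\mathbf x\ne\mathbf 0$. Choose a net point $\mathbf y$ within $\varepsilon r/2$ of $\mathbf x+\varepsilon r\boldsymbol\Delta/\|\boldsymbol\Delta\|$. As $S$ is a subgradient of the convex function $L$, we have $(M(\mathbf y)-M(\mathbf x))^\dagger(\mathbf y-\mathbf x)\ge0$. Hence
$$\tfrac12\varepsilon r\|\boldsymbol\Delta\|\le\boldsymbol\Delta^\dagger(\mathbf y-\mathbf x)\le(M(\mathbf y)-\rho\Pi\mathbf x)^\dagger(\mathbf y-\mathbf x)\le(\tfrac52\varepsilon+\varepsilon')r\cdot\tfrac32\varepsilon r .$$
So $\|\boldsymbol\Delta\|\le(7.5\varepsilon+3\varepsilon')r$. Rounding $\max(\|\mathbf x\|,r_*)$ up to the next dyadic radius gives R1, with a larger $\Lambda$.

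*Property R2.* Given $\boldsymbol\xi$, the margin has density at most $1/v_1\le8/T$. A signed sum of $k$ independent copies of $\boldsymbol\xi$, divided by $\sqrt k$, has independent sub-Gaussian coordinates with densities at most $1$. The probability that its squared norm falls outside $[\alpha d,d/\alpha]$ is thus at most
$$p_\alpha=(2\pi e\alpha)^{d/2}+2^de^{-cd/\alpha}.$$
The first term bounds the volume of a ball, and the second is Chernoff's bound. The expected number of signed sets violating R2 is at most
$$\sum_{k\ge1}\frac{T^k}{k!}\,2^k\Big(\frac8T\Big)^k\frac{(2r_*^2)^k}{k!}\,p_\alpha\le e^{12Rd}p_\alpha .$$
This is below $\frac12e^{-cd\sqrt R}$ for a small $\alpha$ depending only on $K$ and $R$.

*Locality.* Under R0 and for large $T$, samples in $\mathcal B$ affect neither R1 nor R2. Radii above $T^{1/4}$ contribute $o(1)$ to (14). When $\max_t\|\mathbf z_t\|\le\log T$, the smaller radii and R2 involve only samples with $|u_t|\le T^{1/3}$. Irregularity is therefore local, and Lemma 1 gives the last assertion. ∎

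## Appendix C: Proof of Lemma 3

Let $\mathbf v$ be the endpoint. Rescale the starting vector so that its first coordinate is $v_1$, and write the trajectory as $\mathbf v+\mathbf x_j$. Then $\mathbf x_0=\Pi\mathbf x_0$, $\|\mathbf x_0\|\le2\delta mT$ and $\mathbf x_{j+1}=M(\mathbf x_j)$. The last $\mathbf x_j$ is $\mathbf 0$.

Let $\ell$ be the first index with $\|\mathbf x_\ell\|\le r_*$. Put $\mathbf p_j=\Pi\mathbf x_j$ and
$$\mathbf y_j=\mathbf p_j/\|\mathbf p_j\|\quad(j<\ell),\qquad\mathbf y_j=\mathbf p_j/r_*\quad(j\ge\ell).$$

*Step 1: the approach is almost straight.* For $j<\ell$, R1 and (7) give $\|\mathbf x_{j+1}\|\le\bar\rho\|\mathbf x_j\|$. By induction, $\|\mathbf x_j\|\le2\|\mathbf p_j\|$ for $j<\ell$. Indeed, this inequality and R1 imply $\|\mathbf p_{j+1}\|\ge(\rho-2\eta_0)\|\mathbf p_j\|$ and $|\mathbf e_1^\dagger\mathbf x_{j+1}|\le2\eta_0\|\mathbf p_j\|$.

It follows that $\|\mathbf p_{j+1}-\rho\mathbf p_j\|\le2\eta(\|\mathbf x_j\|)\|\mathbf p_j\|$. Using (7) once more,
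$$\sum_{j<\ell-1}\|\mathbf y_{j+1}-\mathbf y_j\|\le4\eta_0/\rho\le1/100.\tag{15}$$

*Step 2: the final phase has bounded covering numbers.* By R1, $M$ maps the ball of radius $r_*$ into itself. Since $\mathbf v=S(\mathbf v)$, convexity of $L$ gives, on this ball,
$$0\le\Phi(\mathbf v+\mathbf x)-\Phi(\mathbf v)+\tfrac12\|\mathbf x\|^2\le\mathbf x^\dagger M(\mathbf x)\le r_*^2 .$$
By (2), therefore, $\sum_{j\ge\ell}\|\mathbf y_{j+1}-\mathbf y_j\|^2\le3$.

For $i,j\ge\ell$, (6) shows that the symmetric difference $I=J(\mathbf x_i)\triangle J(\mathbf x_j)$ has total margin at most $r_*^2$. So R2 yields
$$4\alpha d\,|I|\le\|\mathbf p_{j+1}-\mathbf p_{i+1}\|^2\le4d\,|I|/\alpha .$$
Thus squared distances along the path are comparable to Hamming distances, which obey the triangle inequality. For $\ell<i<j$ we obtain
$$\|\mathbf y_j-\mathbf y_i\|^2\le\alpha^{-2}\sum_{k=i}^{j-1}\|\mathbf y_{k+1}-\mathbf y_k\|^2.\tag{16}$$

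Define times $\tau_j$ by $\tau_0=0$ and the increments
$$\tau_{k+1}-\tau_k=\begin{cases}\|\mathbf y_{k+1}-\mathbf y_k\|,&k<\ell-1,\\ 4,&k=\ell-1,\ \ell,\\ \alpha^{-2}\|\mathbf y_{k+1}-\mathbf y_k\|^2,&k>\ell .\end{cases}$$
By (15), (16) and $\|\mathbf y_j\|\le1$, we have $\|\mathbf y_j-\mathbf y_i\|^2\le|\tau_j-\tau_i|$ for all $i,j$. Also $\tau_j\le9+3\alpha^{-2}$. Hence $\{\mathbf y_j\}$ has a $\kappa$-net of at most $1+C/\kappa^2$ points for every $\kappa>0$. This bound depends neither on the dimension nor on the number of iterations.

*Step 3: many directions avoid the path.* Dudley's inequality [7, Corollary 2.2.8] for the sub-Gaussian process $\boldsymbol\xi^\dagger\mathbf y_j$ gives
$$\mathrm E\max_{\|\mathbf y_i-\mathbf y_j\|\le\kappa}|\boldsymbol\xi^\dagger(\mathbf y_i-\mathbf y_j)|\le C\int_0^\kappa\sqrt{\log(1+C/s^2)}\,\mathrm ds .\tag{17}$$
Here $\boldsymbol\xi$ is a fresh vector and the path is held fixed. Consider three events.

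1. $\max_j|\boldsymbol\xi^\dagger\mathbf y_j|\le C_1$. Since the last $\mathbf y_j$ is zero, (17) shows that this has probability at least $0.98$ for a suitable $C_1\ge1$. Set $\lambda=\alpha/(16RC_1)$ and $\varepsilon=\lambda/24$.
2. The maximum in (17) is at most $\varepsilon$. This has probability at least $0.98$ for a suitable $\kappa$.
3. $\boldsymbol\xi^\dagger\mathbf y_j\ge1/8$ for all $j<\ell$. If $\ell>0$, symmetry and the density bound give $P(\boldsymbol\xi^\dagger\mathbf y_0\ge1/4)\ge1/4$. By (15) and Markov's inequality, the event has probability at least $0.25-0.08$.

The intersection of these events has probability at least $1/8$. Partition it by recording, in intervals of length $\varepsilon$, the values of $\boldsymbol\xi^\dagger\mathbf y$ at the points $\mathbf y$ of a $\kappa$-net. The number of parts depends only on $K$ and $\rho$. So some part $\mathcal A$ has probability at least $\gamma_0=\gamma_0(K,\rho)>0$. For $\boldsymbol\xi,\boldsymbol\xi'\in\mathcal A$ and all $j$, we have $|(\boldsymbol\xi-\boldsymbol\xi')^\dagger\mathbf y_j|\le3\varepsilon$.

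Consequently, $\boldsymbol\zeta=\lambda\boldsymbol\xi+\frac{1-\lambda}2(\boldsymbol\xi-\boldsymbol\xi')$ belongs to
$$\mathcal P=\Big\{\boldsymbol\zeta:\ \boldsymbol\zeta^\dagger\mathbf y_j\ge\frac\lambda{16}\ \ (j<\ell),\quad\boldsymbol\zeta^\dagger\mathbf y_j\ge-\frac\alpha{8R}\ \ (j\ge\ell)\Big\}.$$
In other words, $\mathcal P\supseteq\frac{1+\lambda}2\mathcal A+\frac{1-\lambda}2(-\mathcal A)$.

A log-concave law satisfies $P(s\mathcal A+(1-s)\mathcal A')\ge P(\mathcal A)^sP(\mathcal A')^{1-s}$ for $0<s<1$ [16]. The law of $\boldsymbol\xi$ is also symmetric, so $P(\boldsymbol\xi\in\mathcal P)\ge\gamma_0$. This passage from covering numbers to small probabilities adapts an idea of Kuelbs and Li [17].

*Step 4: the mass of the shadow.* Let $\mathbf z=(a,\boldsymbol\xi)$ satisfy $\boldsymbol\xi\in\mathcal P$, $\|\boldsymbol\xi\|\le\log T$ and $u=\mathbf v^\dagger\mathbf z\in(\alpha d/4,\alpha d/2)$. By R0, $a=o(1)$ uniformly. For large $T$,
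$$\mathbf x_j^\dagger\mathbf z\ge(\lambda/16-2|a|)\|\mathbf p_j\|\ge0\quad(j<\ell),\qquad\mathbf x_j^\dagger\mathbf z\ge-\alpha d/8-r_*|a|>-u\quad(j\ge\ell).$$
Hence $\mathbf z\in\mathcal D$. On this range, the conditional density of $u$ given $\boldsymbol\xi$ is $f(a)/v_1=(\rho/2+o(1))/T$. The lemma follows with $\gamma=\rho\alpha\gamma_0/10$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: freezing the first iterates and the endpoint.* Consider solutions $\mathbf V=(\mathbf v^1,\dots,\mathbf v^n,\mathbf v)$ of
$$\mathbf v^{j+1}=S(\mathbf v^j)\quad(0\le j<n),\qquad\mathbf v=S(\mathbf v),\tag{18}$$
where $\mathbf v^0=\mathbf w_0$. Write $\mathbf V=T(\mathbf w_1,\dots,\mathbf w_n,m\mathbf e_1)+\sqrt T\mathbf h$. By (3) and Lemma 1, the actual iterates and endpoint have $\mathbf h=O_P(1)$. It therefore suffices to prove the bound on the event $\|\mathbf h\|\le H$, for each fixed $H$.

The vectors $\mathbf w_0,\dots,\mathbf w_{n-1}$ lie outside the closure of $\pm\mathcal U$. They are pairwise nonparallel, since otherwise the population trajectory would be periodic up to sign and would never enter $\mathcal U$. Their orthogonal hyperplanes are thus distinct. Each of them meets the open set
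$$\mathcal O=\{a>\delta\|\boldsymbol\xi\|\}\cap\operatorname{int}(\operatorname{supp}\mathbf z).$$
The functions $\operatorname{sign}(\mathbf w_j^\dagger\mathbf z)$, $j<n$, and the constant $1$ are linearly independent on $\mathcal O$, because each sign jumps across its own hyperplane. So we can choose disjoint closed balls $\mathcal B_0,\dots,\mathcal B_n\subset\mathcal O$, missing these hyperplanes, on which the values of the $n+1$ functions form an invertible matrix $\boldsymbol\Sigma$.

Let $\mathbf b_i$ be the sum of the samples in $\mathcal B_i$. For $\|\mathbf h\|\le H$ and large $T$, system (18) reads
$$\mathbf V=(\boldsymbol\Sigma\otimes\mathbf I_N)(\mathbf b_0,\dots,\mathbf b_n)+\mathbf S_0(\mathbf V).$$
Here $\mathbf S_0$ is piecewise constant and is determined by the samples outside the balls. Given which samples lie in each ball, the $\mathbf b_i$ are independent. The argument for (12) gives
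$$\mathrm E\sum_{\mathbf V}\Psi(\mathbf V)=\int_{\|\mathbf h\|\le H}\mathrm E\{\Psi(\mathbf V)\,\omega(\mathbf h)\}\,\mathrm d\mathbf h+o(1)\tag{19}$$
for every $\Psi\in[0,1]$ determined by $\mathbf V$ and the samples outside the balls. The sum runs over the solutions with $\|\mathbf h\|\le H$.

The weight $\omega$ is the conditional density of $(\boldsymbol\Sigma\otimes\mathbf I_N)(\mathbf b_0,\dots,\mathbf b_n)$ at $\mathbf V-\mathbf S_0(\mathbf V)$, multiplied by $T^{N(n+1)/2}$. It is set to zero if some ball holds less than half its expected number of samples. Apply the local limit theorem to each ball. As in (13), $\omega$ is bounded, and it is within $o_P(1)$ of a fixed Gaussian density evaluated at a sum over the samples divided by $\sqrt T$. So replacing $O_P(1)$ samples, with old and new values of norm $O_P(\log T)$, changes $\omega$ by $o(1)$ in mean.

*Step 2: untouched samples are fresh.* On the right of (19), $\mathbf V$ is deterministic and the data have their original law. Define $M$ at $\mathbf v$, and run $\mathbf x_{j+1}=M(\mathbf x_j)$ from $\mathbf x_0=\mathbf v^n-\mathbf v$. Let $\Psi_0$ be the indicator that all $\mathbf v+\mathbf x_j$ lie in $\mathcal U$, that the run ends at $\mathbf 0$, and that its shadow satisfies $TP_{\mathbf z}(\mathcal D)\ge\gamma d$. Let $\Psi_1$ require in addition that $\mathcal D$ contain fewer than $\gamma d/4$ samples.

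Samples in the balls do not change sign within $\mathcal U$, and their margins are of order $T$. Both indicators are therefore admissible in (19). At a solution of (18), this run is the actual trajectory from step $n$ on. Hence $\sum_{\mathbf V}\Psi_0\le1$.

Call a point *touched* if its sign at some $\mathbf v+\mathbf x_j$ differs from its sign at $\mathbf v$. For an index set $I$, the event that $\Psi_0=1$ and that $I$ is the set of touched samples is the intersection of two events:

- The run computed from $(\mathbf z_t)_{t\in I}$ alone has $\Psi_0=1$ and touches all of these samples.
- Every other sample lies in the set $\mathcal C$ of points untouched by that run.

Given $I$ and $(\mathbf z_t)_{t\in I}$, the other samples are thus independent, each with the law of $\mathbf z$ conditioned on $\mathcal C$. Note that $\mathcal D\subset\mathcal C$.

Touched points satisfy $|a|\le\delta\|\boldsymbol\xi\|$. So $P_{\mathbf z}(\mathcal C)\ge3/4$, and $|I|\le T/2$ outside an event of probability $o(1)$. When $|I|\le T/2$, the number of samples in $\mathcal D$ is conditionally binomial with mean at least $\gamma d/2$. By Chernoff's bound, it falls below $\gamma d/4$ with conditional probability at most $e^{-\gamma d/16}$.

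Now replace each sample in $\mathcal D$ by a fresh one conditioned on $\mathcal C\setminus\mathcal D$, and let $\omega'$ be the weight of the new data. Only $O_P(1)$ samples have $|u_t|<\alpha d/2$, so $\mathrm E\{\Psi_0|\omega-\omega'|\}\to0$. Given the touched samples, the new data are independent of the number of replacements. Therefore
$$\mathrm E\{\Psi_1\omega\}\le e^{-\gamma d/16}\,\mathrm E\{\Psi_0\omega\}+o(1).$$
Integrating over $\|\mathbf h\|\le H$ and using (19) twice gives $\mathrm E\sum_{\mathbf V}\Psi_1\le e^{-\gamma d/16}+o(1)$. ∎

## Appendix E: Proof of Lemma 5

The estimates of Appendix B hold for $\mathcal N$, with the exponential formula for Poisson sums in place of the product over samples. In this case $\mathrm EM_\infty(\mathbf x)=\rho\mathbf x$ exactly, so $\varepsilon'=0$. This proves the first assertion. Letting $R$ grow shows that $M_\infty$ almost surely has finitely many fixed points.

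Fix $R$, and consider a truncated version of the property. It requires that $\mathbf v$ satisfy R0, and that $\mathbf v$ have the property among the vectors $\mathbf v+\mathbf x$ with $\mathbf x=M(\mathbf x)$ and $\|\mathbf x\|\le r_*$.

For large $T$, only samples with $|u_t|\le3r_*\|\boldsymbol\xi_t\|$ can change sign in this ball, so the truncated property is local. At $\mathbf v_{\mathbf h}$, the pairs $(u_t,\boldsymbol\xi_t)$ have intensity $(Tf(a)/v_1)\,\mathrm du\,P(\mathrm d\boldsymbol\xi)$. By dominated convergence, their restriction to this region converges to that of $\mathcal N$. The corresponding $a_t$ tend to zero.

Each solution is specified by a subset $J$ of these finitely many samples, and it satisfies
$$\|\mathbf v+\mathbf x\|^2-\|\mathbf v\|^2=\|\mathbf x\|^2-4\sum_{t\in J}|u_t| .$$
The truncated property is thus decided by finitely many inequalities, and ties have probability zero under $\mathcal N$. By Lemma 1, the expected number of elements of $\mathcal F$ with the truncated property converges to $(1-\rho)^{-d}$ times its probability under $\mathcal N$.

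If all elements of $\mathcal F$ are regular, truncation changes nothing, by (8). In any case, at most one element has the original property, and at most one regular element has the truncated one. The two expected counts therefore differ by at most twice the expected number of irregular elements. Apply Lemma 2 and let $R\to\infty$. ∎

## Appendix F: Proof of Lemma 6

By symmetry, let $w_1>w_j\ge0$ for all $j>1$. Then $\bar S_1(\mathbf w)>0$ and $\bar S_j(\mathbf w)\ge0$, with $\bar S_j(\mathbf w)=0$ when $w_j=0$. We claim that
$$\bar S_j(\mathbf w)/\bar S_1(\mathbf w)<w_j/w_1\qquad\text{whenever }w_j>0.\tag{20}$$
If all remaining weights vanish, the left side equals $2\theta/(3-\theta^2)$ with $\theta=w_j/w_1<1$, and (20) holds.

Otherwise, let $p$ be the density of $\sum_{i\ne1,j}w_is_i$. It is even and nonincreasing on $(0,\infty)$. Put $X=w_1s_1+w_js_j$ and $X'=w_1s_j+w_js_1$. Integration by parts gives $\bar S_i(\mathbf w)/w_i=\mathrm E\{(3-s_i^2)p(X)\}$ for $i=1,j$. Exchanging $s_1$ and $s_j$, we find
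$$\frac{\bar S_1(\mathbf w)}{w_1}-\frac{\bar S_j(\mathbf w)}{w_j}=\tfrac12\mathrm E\{(s_j^2-s_1^2)(p(X)-p(X'))\}.$$
The integrand is nonnegative, because $X'^2-X^2=(w_1^2-w_j^2)(s_j^2-s_1^2)$.

Suppose that it vanishes almost surely. The pair $(X,X')$ has positive density near each point $(x,x)$ with $|x|<B:=\sqrt3(w_1+w_j)$. So $p$ is constant on $(-B,B)$.

But $p$ is a convolution of uniform densities whose half-widths are less than $B$. Remove one factor, of half-width $b$, leaving a density $\tilde p$. Then $\tilde p(y+b)=\tilde p(y-b)$ for almost all $|y|<B$. Since $\tilde p$ is even and unimodal, it too is constant on $(-B,B)$. Repeating this step, we reach a single uniform density of half-width less than $B$ that is constant on $(-B,B)$. This contradiction proves (20).

Along the population iteration, every ratio $w_j/w_1$ is therefore nonincreasing, and so it converges. By continuity, the limiting direction is fixed by $\bar S$. By (20), it must be $\mathbf e_1$. ∎
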